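# The Rank and the Condition Number as Barriers to Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Keshavan, Montanari and Oh bound the root mean square error of matrix completion by the operator norm of the revealed noise, whatever its structure. Their sample size is quadratic in the rank $r$ and polynomial in the condition number $\kappa$, and neither feature is needed for exact data. We show that both become information-theoretic barriers when the error is measured in the same norm as the noise. For incoherent $n\times n$ matrices, keeping the spectral error at the noise level requires order $nr^2$ entries. Finding the column space, or even the rank, requires order $nr\min\{\kappa^2,r\}$ entries, although the noise is a small fraction of the least singular value. We determine the minimax spectral error up to a logarithmic factor, and up to a constant when the noise is not too small.

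## 1. Introduction

Suppose that a matrix $M$ of rank $r$ is perturbed by noise $Z$ and then observed in full. By the inequalities of Weyl and of Wedin (1972), the truncated singular value decomposition recovers $M$ within $2\|Z\|_2$ in operator norm. It also finds the rank and the singular subspaces once $\|Z\|_2$ is a small fraction of the least nonzero singular value. Neither $r$ nor the condition number plays any part.

Keshavan, Montanari and Oh (2010), henceforth KMO, proved a perturbation theorem for the case in which only a random set $E$ of entries is seen. It involves the noise only through $\|Z^E\|_2$, the operator norm of its revealed part. However, it controls the Frobenius norm, at the cost of a factor $\sqrt r$, and it needs at least order $nr^2\kappa^6$ entries.

Without noise, order $nr\log n$ entries are now known to suffice at any condition number (Hariri, 2026a,b; Yan et al., 2026). One might therefore hope to strengthen the KMO theorem to a full analogue of the Weyl and Wedin inequalities, at a sample size nearly linear in $r$. We prove that no estimator does this, and we find the best possible substitute.

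### 1.1 Model Definition

Let $m\ge n\ge2$, and let $N=M+Z$ be an $m\times n$ matrix. Each position belongs to $E$ independently with probability $p$. We write $A^E=\mathcal P_E(A)$ for the matrix that agrees with $A$ on $E$ and vanishes elsewhere. Put
$$d=pn,\qquad \epsilon=p\sqrt{mn},$$
so that $d$ is the mean number of revealed entries in a row.

The matrix $M$ is fixed **before** $E$ is drawn. A *noise of level $\zeta$* is a possibly randomized function $Z$ of $(M,E)$ that always satisfies
$$\|Z^E\|_2\le\zeta\epsilon .$$

As in KMO, $\Sigma_1\ge\Sigma_2\ge\cdots$ are the singular values of $M/\sqrt{mn}$. Let $\mathcal I(r,\mu)$ be the set of matrices of rank at most $r$ whose column and row space projectors have diagonal entries at most $\mu r/m$ and $\mu r/n$, respectively. This is their incoherence condition A1. Let
$$\mathcal M(r,\mu,\kappa)=\{M\in\mathcal I(r,\mu):\ 1/\kappa\le\Sigma_r\le\Sigma_1\le1\}.$$

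In this notation, Theorem 1.2 of KMO states that, under its sampling and incoherence hypotheses, the output of their algorithm OptSpace satisfies
$$\frac1{\sqrt{mn}}\|\widehat M-M\|_F\le C\kappa^2\sqrt r\,\zeta \tag{1}$$
whenever the right side is below $\Sigma_r$.

### 1.2 Estimators

Our lower bounds apply to every randomized function of $(E,N^E)$. All parameters are known to the estimator, and computation is unrestricted.

For upper bounds we use two estimators. The first is $p^{-1}N^E$, the matrix underlying the spectral step of OptSpace. The second is any *feasible point*, meaning any
$$\widehat M\in\mathcal I(r,\mu)\quad\text{with}\quad\|\mathcal P_E(\widehat M-N)\|_2\le\zeta\epsilon .$$
Such a point exists because $M$ is one. We do not claim that it can be found efficiently.

### 1.3 Some Notations

The Euclidean norm is $\|\cdot\|$, the largest absolute entry of a matrix is $\|\cdot\|_\infty$, and $\mathbf 1$ is an all-ones vector. For two subspaces of equal dimension, $\sin\Theta$ is the sine of their largest principal angle. The letters $c,C,C_0,K$ denote positive absolute constants. The first two may change between occurrences, and $C_0$ is sufficiently large.

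In the proofs, "w.h.p." means with probability $1-O(m^{-18})$. If $pmn$ is an integer, then $\mathbb P\{|E|=pmn\}\ge1/(mn+1)$. By conditioning, all our results therefore hold for a uniformly random set $E$ of that size as well.

### 1.4 Main Results

#### 1.4.1 Lower Bounds

The lower bounds assume
$$\mu\ge2,\qquad\kappa\ge3,\qquad C_0\,\mu r\log m\le d\le n/2. \tag{2}$$
In this range $M$ could be recovered exactly if there were no noise.

**Theorem 1.1.** *Assume (2) and $d\le\mu r^2/3$, and let $\zeta>0$. For every estimator $\widehat M$ there are $M\in\mathcal M(r,\mu,\kappa)$ and a noise of level $\zeta$ such that, with probability at least $1-m^{-3}$,*
$$\frac1{\sqrt{mn}}\|\widehat M-M\|_2\ \ge\ c\sqrt{\frac{\mu r}{d}}\,\min\{1,\sqrt r\,\zeta\}.$$

Small noise is thus amplified by a factor of order $r\sqrt{\mu/d}$, even for well-conditioned matrices. When $d$ is of order $\mu r\log m$, this factor is $\sqrt{r/\log m}$. Almost all of the $\sqrt r$ in (1) can then be forced into a single singular value of the error.

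In the next theorem the noise level is $\delta/\kappa\le\delta\Sigma_r$. Under full observation, a small constant $\delta$ would make both tasks easy.

**Theorem 1.2.** *Assume (2), and let $0<\delta\le1$.*

*(a) Suppose $d\le c\,\mu r\min\{\kappa^2,\delta^2r\}$. For every estimator of the $r$-dimensional column space there are $M\in\mathcal M(r,\mu,\kappa)$ and a noise of level $\delta/\kappa$ such that $\sin\Theta\ge0.9$ with probability at least $1-m^{-3}$.*

*(b) Suppose $d\le c\,\delta^2\mu r\min\{\kappa^2,r\}$. There are random matrices $M_0,M_1$, independent of $E$, and a noise $Z$ of level $\delta/\kappa$ with the following properties. The matrix $M_1\in\mathcal M(r,\mu,\kappa)$ has rank $r$. The matrix $M_0\in\mathcal I(r,\mu)$ has rank $r-1$, and its nonzero $\Sigma_k$ lie in $[1/3,1]$. The laws of $(E,(M_1+Z)^E)$ and $(E,M_0^E)$ are within $m^{-3}$ in total variation.*

In part (b), the noise removes a singular value much larger than itself, and the resulting data appear to be free of noise.

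#### 1.4.2 Matching Upper Bounds

**Theorem 1.3.** *Fix $M\in\mathcal I(r,\mu)$. With probability at least $1-m^{-3}$, the following hold for all $\zeta\ge0$ and all $Z$ with $\|Z^E\|_2\le\zeta\epsilon$.*

*(a) If $d\ge\mu r\log m$, then*
$$\frac1{\sqrt{mn}}\|p^{-1}N^E-M\|_2\le\zeta+C\Sigma_1\sqrt{\frac{\mu r}{d}}.$$

*(b) If $d\ge C_0\mu r\log^3m$, then every feasible point satisfies*
$$\frac{\|\widehat M-M\|_F}{\sqrt{mn}}\le6\sqrt r\,\zeta,\qquad
\frac{\|\widehat M-M\|_2}{\sqrt{mn}}\le C\zeta\Big(1+r\sqrt{\frac{\mu\log^3m}{d}}\Big).$$

Part (a) is standard. Part (b) makes no assumption on the singular values or on the size of the noise.

Let $\mathcal R(\zeta)$ be the infimum of those $t$ for which some estimator achieves $\|\widehat M-M\|_2\le t\sqrt{mn}$ with probability at least $3/4$, for every $M\in\mathcal M(r,\mu,\kappa)$ and every noise of level $\zeta$.

**Corollary 1.4.** *Assume (2).*

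*(a) Let $d\ge C_0\mu r\log^3m$ and $0<\zeta\le1$, and put*
$$\psi=\zeta+\sqrt{\mu r/d}\,\min\{1,\sqrt r\,\zeta\}.$$
*Then $c\psi\le\mathcal R(\zeta)\le C\psi\log^{3/2}m$. If $\zeta\ge r^{-1/2}$, then also $\mathcal R(\zeta)\le C\psi$.*

*(b) Let the nonzero $\Sigma_k$ of $M\in\mathcal I(r,\mu)$ lie in $[1/\kappa,1]$, and let the noise level be $\delta/\kappa$ with $\delta\le c$. If*
$$d\ge C\mu r\min\{\kappa^2+\log m,\ (1+\delta^2r)\log^3m\},$$
*then with probability at least $1-m^{-3}$ one can find the rank of $M$, and its column space up to $\sin\Theta\le0.1$.*

Up to logarithms, and as long as $d\le n/2$, the necessary and sufficient sample sizes are as follows.

| Task | Entries per row |
|---|---|
| Root mean square error $O(\sqrt r\,\zeta)$ for all $\zeta$ | $\mu r$ |
| Normalized spectral error $O(\zeta)$ for all $\zeta$ | $\mu r^2$ |
| Rank or column space, with $\delta$ a small constant | $\mu r\min\{\kappa^2,r\}$ |

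For $C\log m\le\kappa^2\le r$, the last line is $\Theta(\mu r\kappa^2)$ with no logarithmic gap. In that range the plain spectral method is optimal, including its dependence on $\kappa$.

### 1.5 Noise Models

The lower bounds use noise that depends on $E$. The bound (1) covers such noise, since the exceptional event in its proof does not involve $Z$. We make no claim about noise that is independent of $E$.

Apart from this dependence, the noise in Theorems 1.1 and 1.2(a) is mild. Up to a truncation of negligible probability, it is centered and Gaussian given $E$, has independent rows, and is independent of $M$. Both bounds remain true if the estimator is told the noise covariance and the exact row space of $M$.

### 1.6 Comparison with Other Results on Matrix Completion

The classical sampling lower bound, due to Candès and Tao (2010), has order $\mu nr\log n$. Hariri (2026a) and Yan et al. (2026) attain it by nuclear norm minimization. Nonconvex methods reach it up to logarithms (Cai, Lu and You, 2026) and up to constants (Hariri, 2026b). These results concern exact data.

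For independent noise, Negahban and Wainwright (2012) give minimax bounds on the squared Frobenius error that are linear in $r$. Ma et al. (2020) and Chen et al. (2020) control the spectral error under independent noise, with sample sizes at least quadratic in $r$. Krahmer and Stöger (2021) exhibit an instability under adversarial noise, but it concerns the nuclear norm program and Frobenius norms.

We know of no earlier lower bound for incoherent, uniformly sampled completion that holds for all estimators and is quadratic in $r$, or grows with $\kappa$ at a fixed ratio $\zeta/\Sigma_r$. Theorem 1.2(b) also limits the remark in KMO that the rank can be estimated from the data.

### 1.7 Related Work on Linear Measurements

The closest result is that of Chen, Li, Tian and Zhu (2026) on $k$-sparse vectors. They show that $\ell_\infty$ recovery needs order $k^2$ measurements when both signal and noise may depend on the design, while nearly linearly many suffice when neither does. Theorem 1.1 exhibits a matrix counterpart of this phenomenon. Here, however, the target is independent of the design, so two competing matrices cannot simply be chosen after seeing $E$.

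Stöger and Zhu (2024) explain why arguments based only on restricted isometry lose a factor of the rank in matrix sensing. They avoid the loss for noiseless data and independent Gaussian noise, and they ask whether the remaining factor $\kappa^2$ is needed by their algorithm. Our setting is different and does not settle that question.

Our upper bound uses the chaining scheme of Rudelson and Vershynin (2008). It also uses sign sketches of inner products (Charikar, 2002; see Alon and Klartag, 2017, for optimal sketches). The new step is Lemma 4.1, an entropy bound that does not involve the singular values.

### 1.8 On Biases, Tastes and the Role of Sampling

Here is an informal account of the construction. Suppose user $i$ gives item $j$ the rating $b_i+\langle u_i,v_j\rangle$, where $b_i$ is a bias, $u_i$ is a taste vector and $\|v_j\|^2\approx r$. Let $h_i$ be the sum of $v_j/r$ over the items that this user rated.

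For a rated item, $\langle h_i,v_j\rangle$ contains the term $\|v_j\|^2/r\approx1$, and the other terms nearly cancel on average. A taste for $h_i$ therefore imitates a bias on the revealed entries.

Now raise each bias by a random amount $sg_i$ and lower the taste by $sg_ih_i$. The full matrix moves by about $s$ in normalized operator norm. On $E$ the leading terms cancel, and what remains has level only $s\sqrt d/r$. The change in tastes cannot be noticed while $s\|h_i\|\approx s\sqrt{d/r}$ is small. Taking $s\approx1/\kappa$ gives the two thresholds $d\approx r^2$ and $d\approx r\kappa^2$.

## 2. Proof of Theorem 1.1

### 2.1 Preliminary Remarks and Definitions

We first remove $\mu$. Let $n'=\lceil2n/\mu\rceil$, so that $2d/\mu\le pn'\le3d/\mu$. Given an instance of size $m\times n'$, multiply $M$ and $Z$ by $\sqrt{n/n'}$ and append zero columns.

This preserves the $\Sigma_k$, the column space and the noise level, and it maps $\mathcal I(r,2)$ into $\mathcal I(r,\mu)$. The new columns carry no information. Restricting and rescaling an estimate does not increase its normalized error.

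We rename $n'$ and $pn'$ as $n$ and $d$. It is then enough to prove Theorems 1.1 and 1.2 for matrices in $\mathcal I(r,2)$, with $\mu$ deleted from the formulas, under the conditions
$$C_0r\log m\le d\le r^2,\qquad p\le1/2. \tag{3}$$
These imply $r\ge C_0\log m$ and $m\ge n\ge C_0r\log m$. Note also that $d\le\epsilon$.

**The row space.** Let the columns of $V_0\in\mathbb R^{n\times(r-1)}$ be the first $r-1$ vectors in the list
$$\big(\sqrt2\cos(2\pi aj/n)\big)_{j\le n},\quad\big(\sqrt2\sin(2\pi aj/n)\big)_{j\le n},\qquad a=1,2,\dots$$
Writing $v_j$ for its rows, we have
$$V_0^TV_0=nI,\qquad V_0^T\mathbf 1=0,\qquad r/2\le\|v_j\|^2\le r. \tag{4}$$

**The prior.** Let $b\in\mathbb R^m$ and $G\in\mathbb R^{m\times(r-1)}$ have independent standard Gaussian entries, independent of $E$. Denote the rows of $G$ by $u_i$. For $\sigma\in[3/\kappa,1]$, put
$$M=\tfrac12\big(GV_0^T+\sigma b\mathbf 1^T\big). \tag{5}$$

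By Gaussian concentration and (3), w.h.p. the singular values of $[b,G]$ lie in $[0.9\sqrt m,1.1\sqrt m]$ and its squared row norms are at most $1.5r$. The projector onto its range then has diagonal entries at most $1.5r/(0.81m)\le2r/m$. Moreover, $0.45\sigma\le\Sigma_r\le\Sigma_1\le0.55$. Together with (4), this gives $M\in\mathcal M(r,2,\kappa)$ w.h.p.

We will construct noise that has the required level w.h.p., and we replace it by zero otherwise. This replacement, and conditioning on the event just described, change probabilities by $O(m^{-18})$. If an estimator fails w.h.p. under the prior, averaging then gives a fixed $M$ in the class on which it fails with probability at least $1-m^{-3}$.

**The hidden directions.** Let $\Omega=(\omega_{ij})$ be the indicator matrix of $E$, and put $\xi_{ij}=\omega_{ij}-p$. Define
$$h_i=\frac1{1-p}\sum_{l=1}^n\xi_{il}\frac{v_l}{\|v_l\|^2},\qquad Q=\mathcal P_E\big(\mathbf 1\mathbf 1^T-HV_0^T\big), \tag{6}$$
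where $H$ has rows $h_i$.

**Remark 2.1.** Let $x\in\mathbb R^m$ have independent Gaussian coordinates, with arbitrary means and variances at least $\tau^2$. If $P$ is a fixed orthogonal projector of rank at least $0.99m$, then $\|Px\|^2\ge0.9\tau^2m$ w.h.p.

To see this, write $x=x'+\tau g$ with $g$ standard Gaussian and independent of $x'$, and condition on $x'$. By Anderson's inequality, a shift cannot increase the Gaussian measure of a centered ball. The claim follows from the lower tail of the chi-square law.

### 2.2 An Auxiliary Lemma and Proof of Theorem 1.1

**Lemma 2.2.** *Assume (3). Let $g\in\mathbb R^m$ be standard Gaussian and independent of $E$. Let $\gamma_i=a_ig_i$, where $a_i\in[0,1]$ is a function of row $i$ of $\Omega$. There is an absolute constant $K\ge1$ such that w.h.p.*
$$\max_i\|h_i\|\le K\sqrt{d/r},\qquad
\|\operatorname{diag}(\gamma)Q\|_2\le K\epsilon\frac{\sqrt d}{r},\qquad
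\|\operatorname{diag}(\gamma)\Omega\|_2\le K\epsilon .$$

**Proof (Theorem 1.1).** Take $g$ standard Gaussian and independent of $(M,E)$. For $s>0$, set
$$Z=\tfrac s2\operatorname{diag}(g)\big(\mathbf 1\mathbf 1^T-HV_0^T\big). \tag{7}$$
By Lemma 2.2, w.h.p.
$$\|Z^E\|_2\le\tfrac12Ks\,\epsilon\sqrt d/r. \tag{8}$$

Give the estimator $E$ and the whole of $N$. Row $i$ of $2N$ is
$$V_0(u_i-sg_ih_i)+(\sigma b_i+sg_i)\mathbf 1 .$$
Since $h_i$ is known, observing this row is equivalent to observing the pair
$$\sigma b_i+sg_i,\qquad u_i+\sigma b_ih_i .$$
These are two linear observations of $b_i$ with independent Gaussian errors. Hence, given $(E,N)$, the $b_i$ are independent Gaussian variables with variances
$$\tau_i^2=\big(1+\sigma^2/s^2+\sigma^2\|h_i\|^2\big)^{-1}. \tag{9}$$

Choose $\sigma=1$ and
$$s=K^{-1}\sqrt{r/d}\,\min\{1,\sqrt r\,\zeta\}.$$
By (8), the noise has level $\zeta$ w.h.p. Also $s\le1$, and w.h.p. $s\|h_i\|\le1$ for every $i$. Thus $\tau_i^2\ge s^2/3$.

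By (4), $M\mathbf 1=nb/2$. Apply Remark 2.1 with $P=I$, conditionally on $(E,N)$ and on the randomness of the estimator. We obtain, w.h.p.,
$$\frac{\|\widehat M-M\|_2}{\sqrt{mn}}\ge\frac{\|(\widehat M-M)\mathbf 1\|}{n\sqrt m}
=\frac{\|b-2\widehat M\mathbf 1/n\|}{2\sqrt m}\ge\frac s4 .\qquad\blacksquare$$

### 2.3 Proof of Lemma 2.2

The rows of $\Omega$ are independent and identically distributed. Fix one row and drop its index. Write $q$ for the corresponding row of $Q$.

**Second moments.** Put $c_{jl}=\langle v_j,v_l\rangle/\|v_l\|^2$, so that $c_{jj}=1$. Let $\Gamma=(c_{jl})-I$. By (4),
$$\|\Gamma\|_2\le\frac{2n}r+1\le\frac{3n}r,\qquad
\sum_lc_{jl}^2\le\frac4{r^2}\,n\|v_j\|^2\le\frac{4n}r .$$

Since $\omega_j\xi_j=(1-p)\omega_j$, the term $l=j$ in (6) cancels the constant exactly:
$$q_j=\omega_j\big(1-\langle h,v_j\rangle\big)=-\frac{\omega_j}{1-p}\sum_{l\ne j}c_{jl}\xi_l .$$
Substituting $\omega_j=p+\xi_j$, we get for every unit vector $y$
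$$-(1-p)\langle q,y\rangle=p\,y^T\Gamma\xi+\sum_{j<l}(y_jc_{jl}+y_lc_{lj})\,\xi_j\xi_l .$$

The variables $\xi_l$ and $\xi_j\xi_l$ with $j<l$ are mutually orthogonal, and $\mathbb E\xi_l^2\le p$. Therefore
$$(1-p)^2\,\mathbb E\langle q,y\rangle^2\le p^3\|\Gamma\|_2^2+2p^2\sum_jy_j^2\sum_lc_{jl}^2
\le p^2n\Big(\frac{9d}{r^2}+\frac8r\Big).$$
As $d\ge r$ and $p\le1/2$, this gives the first of the bounds
$$m\|\mathbb E\,qq^T\|_2\le68\,\epsilon^2d/r^2,\qquad
m\|\mathbb E\,\omega\omega^T\|_2\le m(p^2n+p)\le2\epsilon^2. \tag{10}$$
The second follows from $\mathbb E\,\omega\omega^T=p^2\mathbf 1\mathbf 1^T+p(1-p)I$.

**Row norms.** The vectors $\xi_lv_l/\|v_l\|^2$ are independent and centered, with norms at most $\sqrt{2/r}$. Their sum has mean squared norm at most $2d/r$, and its covariance has norm at most $4d/r^2$. By Fact A.2, with probability at least $1-m^{-20}$,
$$\|h\|\le C\Big(\sqrt{\frac dr}+\frac{\sqrt{d\log m}}r+\frac{\log m}{\sqrt r}\Big)\le C\sqrt{\frac dr}.$$
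The last step uses $\log m\le r$ and $\log^2m\le d$.

By the Chernoff bound in Fact A.1, with probability $1-O(m^{-20})$ we also have
$$\|\omega\|^2\le2d,\qquad\Big\|\sum_j\omega_jv_jv_j^T\Big\|_2\le2d.$$
Call the row *good* if these three bounds hold. W.h.p. every row is good. A good row satisfies
$$\|q\|^2\le2d\,(1+\|h\|)^2\le Cd^2/r. \tag{11}$$

**Summing the rows.** Let $w_1,\dots,w_m\in\mathbb R^n$ be independent random vectors, independent of $g$, with $\|w_i\|^2\le R$. Put $\theta=1/(4R)$. Since $(1-x)^{-1/2}\le1+x$ on $[0,1/2]$,
$$\mathbb E_g\exp(\theta g_i^2w_iw_i^T)=(I-2\theta w_iw_i^T)^{-1/2}\preceq I+2\theta w_iw_i^T .$$
Hence $\log\mathbb E\exp(\theta g_i^2w_iw_i^T)\preceq2\theta\,\mathbb Ew_iw_i^T$. Fact A.1 now shows that, with probability at least $1-m^{-20}$,
$$\Big\|\sum_ig_i^2w_iw_i^T\Big\|_2\le2\Big\|\sum_i\mathbb Ew_iw_i^T\Big\|_2+84R\log m. \tag{12}$$

Take $w_i=a_iq_i$ on good rows and $w_i=0$ otherwise. Then $\mathbb Ew_iw_i^T\preceq\mathbb E\,qq^T$. By (10)–(12), w.h.p.
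$$\|\operatorname{diag}(\gamma)Q\|_2^2\le C\frac{\epsilon^2d}{r^2}+C\frac{d^2\log m}{r}\le C\frac{\epsilon^2d}{r^2},$$
because $\log m\le d/r$ and $d\le\epsilon$. The same argument with the rows of $\Omega$ gives
$$\|\operatorname{diag}(\gamma)\Omega\|_2^2\le C\epsilon^2+Cd\log m\le C\epsilon^2.\qquad\blacksquare$$

## 3. Proof of Theorem 1.2

We keep the setting of Section 2.1 and take $\sigma=3/\kappa$. For small $c$, either hypothesis of the theorem implies the condition $d\le r^2$ in (3). Either one also implies $\sigma^2K^2d/r\le1/100$.

**Proof (column space).** Use the noise (7) with $s=10\sigma$. By (8), its level is w.h.p. at most $15K\sqrt d/(\kappa r)$. This is at most $\delta/\kappa$ when $d\le c\delta^2r^2$. By (9), w.h.p. $\tau_i^2\ge1/1.02$ for every $i$.

Let $P$ project onto the orthogonal complement of the estimated subspace. Its rank is $m-r\ge0.99m$. Remark 2.1, applied conditionally as before, gives $\|Pb\|^2\ge0.9m/1.02$ w.h.p. Also $\|b\|^2\le1.01m$ w.h.p.

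The vector $b=2M\mathbf 1/(\sigma n)$ lies in the column space of $M$. Consequently
$$\sin\Theta\ge\|Pb\|/\|b\|\ge0.9 .\qquad\blacksquare$$

**Proof (rank).** Let $M_1$ be the matrix (5), and let $M_0=\frac12GV_0^T$. Both belong to the required classes on the event described after (5), so we may condition on that event at the end.

For each row with $\|h_i\|\le K\sqrt{d/r}$, define
$$\beta_i=\frac{\sigma^2}{1+\sqrt{1-\sigma^2\|h_i\|^2}},\qquad
z_i=\beta_i\langle u_i,h_i\rangle,\qquad
\tilde u_i=u_i+(\sigma b_i-z_i)h_i .$$
Choose row $i$ of $Z$ so that row $i$ of $M_1+Z$ equals $\frac12V_0\tilde u_i$. Put no noise on the remaining rows; w.h.p. there are none.

Given $E$, the vectors $\tilde u_i$ are independent and centered Gaussian. Since $1-\beta_i\|h_i\|^2=\sqrt{1-\sigma^2\|h_i\|^2}$, their covariances are
$$(I-\beta_ih_ih_i^T)^2+\sigma^2h_ih_i^T=I .$$
Thus, for every $E$ with $\max_i\|h_i\|\le K\sqrt{d/r}$, the matrix $M_1+Z$ has exactly the law of $M_0$.

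It remains to bound the noise. For such $E$, row $i$ of $-2Z$ is
$$\sigma b_i\mathbf 1-(\sigma b_i-z_i)V_0h_i=(\sigma b_i-z_i)(\mathbf 1-V_0h_i)+z_i\mathbf 1 .$$
Hence
$$-2Z^E=\operatorname{diag}(\sigma b-z)\,Q+\operatorname{diag}(z)\,\Omega .$$

Set both coefficients to zero on the excluded rows. Given $E$, each of the two coefficient vectors has independent centered Gaussian coordinates, and the variance of coordinate $i$ depends only on row $i$ of $\Omega$. Since $\beta_i\le\sigma^2$,
$$\operatorname{Var}(z_i\mid E)\le\sigma^4K^2d/r,\qquad\operatorname{Var}(\sigma b_i-z_i\mid E)\le2\sigma^2 .$$
Two applications of Lemma 2.2 give, w.h.p.,
$$\frac{\|Z^E\|_2}{\epsilon}\le K\sigma\frac{\sqrt d}r+K^2\sigma^2\sqrt{\frac dr}
=\frac1\kappa\Big(3K\sqrt{\frac d{r^2}}+9K^2\sqrt{\frac d{r\kappa^2}}\Big).$$
This is at most $\delta/\kappa$ when $d\le c\delta^2r\min\{\kappa^2,r\}$. The exceptional events have total probability $O(m^{-18})$, which bounds the total variation distance. $\blacksquare$

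## 4. Proof of Theorem 1.3 and Corollary 1.4

### 4.1 Preliminary Remarks and Definitions

We return to general $\mu$ and put $\rho=\sqrt{\mu r/n}$. Let $U,V$ be orthonormal bases of the column and row spaces of $M$. Their rows have norms at most $\rho$.

Let $\mathcal S$ be the set of matrices $W$ with $\|W\|_F\le1$ that admit **both** representations
$$W=AV^T+XB^T=UB'^T+A'Y^T. \tag{13}$$
Here $A,B,A',B'$ have Frobenius norms at most $1$, and the rows of $X,Y$ have norms at most $\rho$. These six factors may depend on $W$. The set $\mathcal S$ is symmetric and contains $0$, and its members satisfy $\|W\|_\infty\le2\rho$.

One representation would not be enough, because $XB^T$ could be a single column supported outside $E$. With two, we can treat each entry according to whether its row or its column is the heavier.

### 4.2 Auxiliary Lemmas and Proof of Theorem 1.3

**Lemma 4.1.** *For every $t>0$, the set $\mathcal S$ has a $t$-net in $\|\cdot\|_\infty$ with at most $\exp(C\rho^2t^{-2}\log m)$ points.*

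**Lemma 4.2.** *Suppose $\eta:=\sqrt{\mu r\log^3m/d}\le1$. Then w.h.p., for all $W,W'\in\mathcal S$,*
$$\big|p^{-1}\langle\mathcal P_EW,W'\rangle-\langle W,W'\rangle\big|\le C\eta .$$

**Proof (Theorem 1.3).** (a) The matrix $(p^{-1}M^E-M)/\sqrt{mn}$ has independent centered entries. By incoherence, their variances sum to at most $\Sigma_1^2\mu r/d$ along each row and each column. Their absolute values are at most $\Sigma_1\mu r/d$. Fact A.3 bounds the norm of this matrix, w.h.p., by
$$C\Sigma_1\Big(\sqrt{\frac{\mu r}d}+\frac{\mu r}{d}\sqrt{\log m}\Big)\le C\Sigma_1\sqrt{\frac{\mu r}d}.$$
The noise adds at most $\zeta$.

(b) Let $D=\widehat M-M$, which we may assume is nonzero. Let $X,Y$ be orthonormal bases of the column and row spaces of $\widehat M$. We have $(I-XX^T)D=-(I-XX^T)M$, and similarly on the right. It follows that
$$(I-XX^T)D=(I-XX^T)DVV^T,\qquad D(I-YY^T)=UU^TD(I-YY^T). \tag{14}$$
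Adding $XX^TD$ to the first identity and $DYY^T$ to the second shows that $D/\|D\|_F\in\mathcal S$.

Feasibility gives $p^{-1}\|D^E\|_2\le2\zeta\sqrt{mn}$. The rank of $D$ is at most $2r$. For large $C_0$, Lemma 4.2 therefore yields
$$\tfrac12\|D\|_F^2\le p^{-1}\langle D^E,D\rangle\le2\zeta\sqrt{mn}\,\sqrt{2r}\,\|D\|_F .$$
This proves the Frobenius bound.

Next write
$$D=XX^TDYY^T+XX^TD(I-YY^T)+(I-XX^T)D .$$
By (14),
$$\|D\|_2\le\|X^TDY\|_2+\|U^TD\|_2+\|DV\|_2 .$$
Each term equals $\langle D,W\rangle$ for a matrix $W$ of the form $(Xe)(Yf)^T$, $(Ue)y^T$ or $x(Vf)^T$, where $e,f,x,y$ are unit vectors.

All three forms belong to $\mathcal S$. For the second, use $U$ in the role of $X$ in (13). For the third, use $V$ in the role of $Y$. Lemma 4.2 gives
$$\|D\|_2\le3\big(2\zeta\sqrt{mn}+C\eta\|D\|_F\big).$$
Substituting the Frobenius bound finishes the proof. $\blacksquare$

### 4.3 Proof of Lemma 4.1

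We use two encodings. In both, $0<\nu\le1/2$.

**(E1)** Fix at most $m$ vectors in a Euclidean unit ball. Any further vector in the ball can be described by $C\nu^{-2}\log m$ bits that determine its inner products with the fixed vectors within $\nu$. This is Fact A.4.

**(E2)** Any collection of at most $2m$ vectors in a Euclidean unit ball can be described by $C\nu^{-2}\log m$ bits per vector that determine all their pairwise inner products within $\nu$.

To prove (E2), record each norm, rounded down to a multiple of $\nu/8$. Also record on which side of each of $\lceil C\nu^{-2}\log m\rceil$ hyperplanes through the origin the vector lies. A random hyperplane separates two vectors at angle $\phi$ with probability $\phi/\pi$. By Hoeffding's inequality and a union bound, some choice of hyperplanes makes the fractions of disagreements determine every angle within $\nu/2$. The decoder does not need the hyperplanes themselves.

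Now let $0<t\le\rho$ and put $\tau=t/\rho$. Take $W$ as in (13), and denote the rows of the factors by the corresponding lower-case letters. Let $\ell_i$ and $k_j$ be the least nonnegative integers with
$$\max\{\|a_i\|,\|a_i'\|\}\le2^{\ell_i}\tau,\qquad\max\{\|b_j\|,\|b_j'\|\}\le2^{k_j}\tau .$$
The four Frobenius bounds imply
$$\sum_{i:\,\ell_i\ge1}4^{\ell_i}+\sum_{j:\,k_j\ge1}4^{k_j}\le16\tau^{-2}. \tag{15}$$
In particular, listing the indices of positive level, together with their levels, takes at most $C\tau^{-2}\log m$ bits.

Consider the entries with $\ell_i\ge k_j$, and use
$$W_{ij}=\langle a_i,v_j\rangle+\langle x_i,b_j\rangle .$$

*First term.* If $\ell_i=0$, this term is at most $t$ in absolute value. Otherwise apply (E1) to $a_i/(2^{\ell_i}\tau)$, with the fixed vectors $v_j/\rho$ and $\nu=2^{-\ell_i}$. This determines the term within $t$ for all $j$, using $C4^{\ell_i}\log m$ bits.

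*Second term.* If $k_j=0$, this term is at most $t$ in absolute value. For each $k\ge1$, apply (E2) with $\nu=2^{-k}$ to the collection
$$\{x_i/\rho:\ \ell_i\ge k\}\ \cup\ \{b_j/(2^k\tau):\ k_j=k\}.$$
This determines every remaining second term within $t$. The number of bits is at most $C\log m$ times
$$\sum_{k\ge1}4^k\big(\#\{i:\ell_i\ge k\}+\#\{j:k_j=k\}\big)
\le\frac43\sum_{\ell_i\ge1}4^{\ell_i}+\sum_{k_j\ge1}4^{k_j}.$$

For the entries with $k_j>\ell_i$, use the second representation in (13) and exchange rows with columns.

By (15), the whole description has at most $C\tau^{-2}\log m$ bits, and it determines every entry within $2t$. Choosing one member of $\mathcal S$ for each description that occurs gives a $4t$-net. For radii above $4\rho$, one point suffices. Rescaling $t$ proves the lemma. $\blacksquare$

### 4.4 Proof of Lemma 4.2

Let $\mathcal T=\mathcal S+\mathcal S$. This set obeys the entropy bound of Lemma 4.1 with a larger constant. Define
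$$\Delta=\sup_{W\in\mathcal T}\big|p^{-1}\|W^E\|_F^2-\|W\|_F^2\big|,\qquad
R=\sup_{W\in\mathcal T}\|W^E\|_F\le\sqrt{p(4+\Delta)} .$$
Put $k=20\log m$. Let $\chi_{ij}$ be independent random signs, and set $F(W)=\sum_{(i,j)\in E}\chi_{ij}W_{ij}^2$. By symmetrization,
$$\|\Delta\|_{L^k}\le\frac2p\Big\|\sup_{W\in\mathcal T}|F(W)|\Big\|_{L^k}.$$

Condition on $E$. The increment $F(W)-F(W')$ is sub-Gaussian with parameter $2R\|W-W'\|_\infty$. Since $|E|\le m^2$, it is also bounded in absolute value by $2Rm\|W-W'\|_\infty$. Replacing $\mathcal T$ by a $(\rho/m)$-net containing $0$ therefore changes the supremum by at most $2R\rho$.

On this net, Fact A.5 bounds the conditional $L^k$ norm of the supremum by
$$CR\Big(\int_0^{8\rho}\frac{\rho\sqrt{\log m}}{\max\{t,\rho/m\}}\,dt+\rho\sqrt k\Big)\le CR\rho\log^{3/2}m .$$

Now average over $E$. Since $\eta=\rho\log^{3/2}m/\sqrt p$, we obtain
$$\|\Delta\|_{L^k}\le C\eta\sqrt{4+\|\Delta\|_{L^k}} .$$
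The variable $\Delta$ is bounded and $\eta\le1$, so $\|\Delta\|_{L^k}\le C\eta$. By Markov's inequality, $\Delta\le eC\eta$ with probability at least $1-m^{-20}$. Applying this to $W+W'$ and $W-W'$ and subtracting proves the lemma. $\blacksquare$

### 4.5 Proof of Corollary 1.4

(a) The upper bounds follow from Theorem 1.3(a) when $\zeta\ge r^{-1/2}$, and from Theorem 1.3(b) otherwise.

For the lower bound, we first show that $\mathcal R(\zeta)\ge\zeta/4$. Let $U_0\in\mathbb R^{m\times(r-1)}$ and $V_0\in\mathbb R^{n\times(r-1)}$ be trigonometric matrices as in Section 2.1. Put
$$M=U_0V_0^T+\mathbf 1\mathbf 1^T,\qquad M'=M-\tfrac\zeta2\mathbf 1\mathbf 1^T .$$
Both matrices lie in $\mathcal M(r,\mu,\kappa)$, at normalized distance $\zeta/2$.

W.h.p. all row and column sums of $\Omega$ are at most twice their means, and then $\|\Omega\|_2\le2\epsilon$. On this event, $\frac\zeta2\mathbf 1\mathbf 1^T$ has level $\zeta$ and turns $M'$ into $M$. No estimator can therefore have error below $\zeta/4$ with probability $3/4$ on both instances.

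If $d>\mu r^2/3$, then $\psi\le3\zeta$ and we are done. Otherwise Theorem 1.1 supplies the second term of $\psi$.

(b) Under the stated condition, one of the two estimators in Theorem 1.3 satisfies $\|\widehat M-M\|_2\le\sqrt{mn}/(20\kappa)$. By Weyl's inequality, the rank of $M$ is the number of singular values of $\widehat M$ above $\sqrt{mn}/(2\kappa)$.

Let $\widehat P$ project onto the corresponding left singular vectors. Then $\|(I-\widehat P)M\|_2\le2\|\widehat M-M\|_2$. Dividing by the least nonzero singular value of $M$ gives $\sin\Theta\le0.1$. $\blacksquare$

## Appendix A. Five Standard Inequalities

**Fact A.1** (Tropp, 2012, Theorems 3.6 and 1.1). Let $X_i$ be independent random symmetric $k\times k$ matrices. For $\theta>0$,
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big\}\le e^{-\theta t}\operatorname{Tr}\exp\Big(\sum_i\log\mathbb Ee^{\theta X_i}\Big).$$
If $0\preceq X_i\preceq RI$ and $\nu=\|\sum_i\mathbb EX_i\|_2$, then $\mathbb P\{\|\sum_iX_i\|_2\ge2\nu\}\le k(e/4)^{\nu/R}$.

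**Fact A.2** (Talagrand's inequality; Bousquet, 2002). Let $S$ be a sum of independent centered random vectors of norm at most $a$, and let $v=\|\mathbb E\,SS^T\|_2$. With probability at least $1-e^{-t}$,
$$\|S\|\le2\,\mathbb E\|S\|+C(\sqrt{vt}+at).$$

**Fact A.3** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation). Let an $m\times n$ matrix, $m\ge n$, have independent centered entries bounded by $a$. Suppose their variances sum to at most $v$ in each row and column. With probability at least $1-m^{-20}$, its operator norm is at most $C(\sqrt v+a\sqrt{\log m})$.

**Fact A.4** (dual Sudakov inequality; Ledoux and Talagrand, 1991, Section 3.3). For a seminorm $|\cdot|$ and a standard Gaussian vector $g$, the Euclidean unit ball has a $\nu$-net in $|\cdot|$ with at most $\exp(C\nu^{-2}(\mathbb E|g|)^2)$ points. For $|a|=\max_{j\le m}|\langle a,w_j\rangle|$ with all $\|w_j\|\le1$, this is at most $\exp(C\nu^{-2}\log m)$.

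**Fact A.5** (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6). Let $F$ be a process with sub-Gaussian increments on a finite metric space $T$, vanishing at some point of $T$. Let $\mathcal N(T,t)$ denote the covering numbers. For $k\ge1$,
$$\Big\|\sup_T|F|\Big\|_{L^k}\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(T,t)}\,dt+\sqrt k\operatorname{diam}T\Big).$$
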